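\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Publishing Search Logs without Noise --\\ How Much Must an Active Attacker Learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G\"otz et al.\ observed that an attacker with fake accounts can defeat $k$-anonymity in search logs, and they turned to algorithms that add noise. We ask how far their objection extends to other noise-free algorithms. Our measure is the \emph{fan-out}: the number of different outputs that one user can cause when the attacker controls every other account. Its logarithm is the min-entropy leakage about that user. A bound on it is weaker than differential privacy, but it limits reconstruction.

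Suppose that each of $U$ users contributes at most one item from a domain of size $d$. We give a deterministic polynomial-time algorithm with fan-out \emph{three} that publishes every item held by at least $\lceil\log_2 d\rceil$ users, and at most $U/\lceil\log_2 d\rceil$ items in all. Some published items may be spurious. With threshold $O(\log(dU/\beta))$ and a public random naming of the items that is independent of the log, none is spurious with probability $1-\beta$. A deterministic variant is $k$-anonymous on every log, with fan-out $3^r$ and threshold $k+O(rU^{1/r}\log d)$.

We then prove lower bounds for $2U^2\le d\le U^{O(1)}$ that allow up to $U$ spurious items. A logarithmic threshold is optimal for constant fan-out, even with secret randomness. For deterministic algorithms that read only the histogram, three cannot be replaced by two: fan-out two forces threshold $\Omega(U^{1/3})$, and if spurious items are forbidden its optimal threshold is $\Theta(\sqrt U)$.
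\end{abstract}

\section{Introduction}

\emph{Three may keep a secret, if two of them are dead.} --- Benjamin Franklin.
\medskip

The simplest way to sanitize a search log is to publish a query only if at least $k$ accounts have issued it~\cite{Adar}. G\"otz, Machanavajjhala, Wang, Xiao and Gehrke~\cite{Goetz} pointed out that accounts are not people. An attacker can issue each query on a long list of guesses from $k-1$ fake accounts, and the release then shows which of them her victim has issued. They responded with the algorithm ZEALOUS, found independently by Korolova et al.~\cite{Korolova}, which thresholds noisy counts. For one item per user and constant privacy parameters, their analysis gives a threshold of order $\log U$, where $U$ is the number of users.

In this paper we study how far their negative result can be strengthened. A useful deterministic algorithm must let an attacker who controls the rest of the log learn \emph{something}. It is natural to expect that it must also let her test many guesses at once. After all, each item switches from unpublished to published at some count, and the attacker can try to hold many items just below their switching points.

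We first show that this expectation is correct for deterministic algorithms that read only the histogram and ignore the names of items. On a large domain, if such an algorithm publishes all items of frequency $T$, the attacker can distinguish about $U/T^2$ guesses. Constant leakage then requires $T=\Omega(\sqrt U)$. A construction of Mirzakhani and Vondr\'ak~\cite{MV} can be adapted to reach $T=O(\sqrt U)$ for one item per user, and we know of no earlier deterministic method that does better.

Our main result is that the expectation is false in general. Algorithm ROOTS turns each contributed item into one linear equation over $\F_2$, finds the smallest nonzero polynomial that satisfies all equations, and publishes its roots. With one item per user, it retains every item whose frequency is at least the bit length of an item. Whatever the other accounts do, the victim can cause only \emph{three} different outputs. ROOTS may publish some rare items, and we give two ways to remove them. Public randomness removes them with high probability and keeps the three outputs. Running $r$ rounds removes them on every log, with $3^r$ outputs and a threshold of about $U^{1/r}$.

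Two lower bounds complement the construction when the domain has size between $2U^2$ and a polynomial in $U$. No algorithm with constant leakage has a sublogarithmic threshold. A deterministic histogram-based algorithm with only \emph{two} outputs per user needs a polynomial threshold. Within this class, a third output therefore lowers the best threshold exponentially.

Section~\ref{sec:prelim} gives definitions and Section~\ref{sec:neg} the negative results. Section~\ref{sec:alg} describes and analyzes ROOTS. Section~\ref{sec:comp} compares our guarantee with differential privacy, and Section~\ref{sec:param} treats the choice of parameters when users contribute several items. Related work and other applications come last.

\section{Preliminaries}\label{sec:prelim}

\subsection{Search Logs}

Let $\D$ be a domain of $d\ge2$ items, such as keywords, queries or clicks. A \emph{search log} is a sequence of $U$ \emph{histories}. Each history is a possibly empty set of at most $m$ items. The \emph{histogram} $z\in\N^\D$ records the number $z_i$ of histories that contain item $i$, called its \emph{frequency}. We write $|z|=\sum_i z_i$, $e_i$ for a unit vector, $\one_h$ for the indicator vector of a set $h$, and $t_+=\max(t,0)$. Logarithms are to base two unless indicated.

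An algorithm is \emph{histogram-based} if its output distribution depends only on $z$. It is \emph{symmetric} if it is deterministic and histogram-based, and permuting the items in the input permutes them in the output. Thresholding is symmetric, even if the threshold is computed from the multiset of frequencies.

\subsection{Disclosure Limitation against Active Attackers}

We let the attacker choose the histories $S_{-u}$ of all users other than the victim $u$.

\begin{definition}[fan-out]
The \emph{fan-out} of an algorithm $\A$ is
\[
K(\A)=\max_{u,\;S_{-u}}\ \sum_{O}\ \max_{h}\ \Pr[\A(S_{-u},h)=O],
\]
where $O$ ranges over outputs and $h$ over histories of $u$. For deterministic $\A$, the sum is the number of distinct outputs as $h$ varies.
\end{definition}

This measure is not new. The quantity $\log K(\A)$ is the worst-case min-entropy leakage about an individual of Alvim et al.~\cite{Alvim}, who show that $\epsilon$-differential privacy implies $K(\A)\le e^\epsilon$. For deterministic algorithms, a bound on it is Farokhi's noiseless privacy~\cite{Farokhi}.

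To see what it guarantees, let $\pi$ be the attacker's prior on $h$ given $S_{-u}$, and let $f(h)$ be any attribute of the history. After seeing the output she guesses $f(h)$ with probability at most
\[
\sum_O\max_g\sum_{h:f(h)=g}\pi(h)\Pr[\A(S_{-u},h)=O]\ \le\ K(\A)\cdot\max_g\Pr_\pi[f(h)=g].
\]
So the release multiplies her chance of success by at most $K(\A)$.

\subsection{Utility Measures}

We call a published item \emph{spurious} if its frequency is zero.

\begin{definition}[$(T,M)$-accuracy]
Let $T\ge1$ and $M\ge0$ be integers. An algorithm that outputs a set of items is \emph{$(T,M)$-accurate} if on every log, with probability at least $3/4$, it publishes all items of frequency at least $T$ and at most $M$ spurious items.
\end{definition}

For a deterministic algorithm the two conditions hold with certainty. We use this weak requirement in the lower bounds. Our algorithms also control the items of small positive frequency. Following Adar's notion~\cite{Adar}, we call an output \emph{$k$-anonymous} if every published item has frequency at least $k$.

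\section{Negative Results}\label{sec:neg}

\subsection{Insufficiency of Symmetric Algorithms}

The attack of~\cite{Goetz} extends to all symmetric algorithms.

\begin{proposition}\label{prop:sym}
If $d>M+2U$, then every symmetric $(T,M)$-accurate algorithm has fan-out greater than $2U/(T(T+1))$.
\end{proposition}
\begin{proof}
Let $n=\lfloor 2U/(T(T+1))\rfloor$. We show that the fan-out is at least $n+1$, which is trivial if $n=0$. Take a log with at most one item per user and exactly $n$ items of each frequency $1,\dots,T$. By symmetry, the output is a union of frequency classes. It includes class $T$. It excludes class $0$, which has more than $M+U$ items. Hence some class $c$ is published while class $c-1$ is not.

Let the victim be a user who holds an item of class $c$. Without the victim, at least $n+1$ items have frequency $c-1$. If the victim holds any one of them, the histogram is a permutation of the original one. That item is then published and the others are not.
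\end{proof}

The bound is attained up to a constant factor at fan-out two. The next rule adapts the ``top coordinates'' of Mirzakhani and Vondr\'ak~\cite{MV}.

\begin{proposition}\label{prop:two}
Let $m=1$ and $k=\lceil\sqrt U\rceil$. There is a symmetric $(2k,0)$-accurate algorithm with fan-out at most two.
\end{proposition}
\begin{proof}
Let $N_\theta$ be the number of items of frequency at least $\theta$. Call $\theta\ge1$ \emph{valid} if $N_\theta+\theta\le2k$. The value $k$ is always valid. We publish the items of frequency at least $\theta$, where $\theta\in[k,2k]$ is the largest valid value. Since $\theta+1$ is invalid, $N_\theta+\theta=2k$.

Let $x$ be the histogram without the victim, with largest valid value $\theta$. Adding item $i$ increases only $N_{x_i+1}$. If $x_i+1\ne\theta$, the output does not change. Otherwise $\theta$ becomes invalid, and the output is $\{j:x_j\ge\theta'\}$, where $\theta'$ is the second largest valid value for $x$. This set does not depend on $i$.
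\end{proof}

\subsection{Insufficiency of Two Outputs}

At fan-out two, the threshold remains polynomial even without symmetry.

\begin{theorem}\label{thm:two}
Let $m=1$, and let $\A$ be deterministic, histogram-based and $(T,M)$-accurate, with fan-out at most two.
\begin{enumerate}
\item[(a)] If $M=0$ and $d\ge\sqrt U+2$, then $T>\sqrt U$.
\item[(b)] If $d>(M+1)(U+1)$, then $T^2(T+1)>U$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Call a function $f$ on $\{y\in\N^n:|y|=U\}$ \emph{two-valued on cells} if, for each $x\in\N^n$ with $|x|=U-1$, it takes at most two values on $x+e_1,\dots,x+e_n$. The first lemma is a variant of Sperner's lemma, proved in Appendix~\ref{app:rainbow}.

\begin{lemma}\label{lem:rainbow}
Let $L$ take values in $\{1,\dots,n\}$, be two-valued on cells, and satisfy $y_{L(y)}>0$ for all $y$. Then there is $w\in\N^n$ with $|w|=U+1$ and all entries positive such that $L(w-e_1),\dots,L(w-e_n)$ are distinct.
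\end{lemma}

The second lemma shows that values which meet in this way must extend far in every direction.

\begin{lemma}\label{lem:spread}
Let $f$ be two-valued on cells and let $|w|=U+1$. Let $J$ be a subset of the support of $w$ such that the values $O_j=f(w-e_j)$, $j\in J$, are distinct. Then for every nonempty $B\subseteq J$ and every nonnegative integer vector $a$ with $|a|=|B|-1$,
\[
f(w-\one_B+a)\in\{O_j:j\in B\}.
\]
\end{lemma}
\begin{proof}
We use induction on $|B|$. The case $|B|=1$ is immediate. Otherwise write $a=a'+e_i$ with $a'\ge0$, and put $x=w-\one_B+a'$. By induction, $f(x+e_j)\in\{O_l:l\in B\setminus\{j\}\}$ for each $j\in B$. These values cannot all equal one $O_l$, as the choice $j=l$ shows. They therefore include both values that $f$ takes on the cell of $x$, and $f(x+e_i)$ is one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We use only logs in which every user holds one item. On their histograms, $\A$ is two-valued on cells. Suppose that we find $w$ and $J$ as in Lemma~\ref{lem:spread}, with $f=\A$ and $|J|=T+1$. Every item $i$ is published on input $w-\one_J+Te_i$, so by the lemma it lies in some $O_j$. Each $O_j$ has at most $M$ items outside the support of $w$. Hence
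\begin{equation}\label{eq:cover}
d\le|\operatorname{supp}w|+(T+1)M.
\end{equation}

(a) Suppose that $T^2\le U$. Fix $T+1$ items and consider histograms supported on them. Since $U>(T+1)(T-1)$, the output is nonempty. Label the histogram by its first published item, which has positive frequency because $M=0$. The label is a function of the output, so Lemma~\ref{lem:rainbow} applies and yields $T+1$ distinct outputs. Now \eqref{eq:cover} gives $d\le T+1$, a contradiction.

(b) Suppose that $T^2(T+1)\le U$. Choose disjoint ordered groups $G_1,\dots,G_{T+1}$ of $T$ items each, uniformly at random. For $y\in\N^{T+1}$, let $z(y)$ be the histogram obtained by dealing $y_j$ users cyclically to the items of $G_j$, for each $j$. Increasing $y_j$ by one adds a unit vector to $z(y)$, at an item of $G_j$.

Fix $j$ and $y$ with $|y|=U$ and $y_j=0$, and condition on the other groups. This determines $\A(z(y))$, while $G_j$ is drawn from at least $d-U$ items of frequency zero. So $G_j\subseteq\A(z(y))$ with probability at most $(M/(d-U))^T$. There are at most $(U+1)^T$ such pairs $(j,y)$, and $M(U+1)<d-U$. We can therefore fix the groups so that none of these inclusions holds.

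If $|y|=U$, then some $y_j\ge T^2$, and all of $G_j$ is published. Label $y$ by the first $j$ with $G_j\subseteq\A(z(y))$. Lemma~\ref{lem:rainbow} gives a point $w'$ such that the outputs $\A(z(w'-e_j))$ are distinct. Taking $w=z(w')$ in \eqref{eq:cover} gives $d\le(U+1)(M+1)$, a contradiction.
\end{proof}

\subsection{Impossibility of Sublogarithmic Thresholds}

G\"otz et al.\ show that $\epsilon$-differential privacy is incompatible with small thresholds on large domains. The next theorem gives a bound of this kind from the fan-out alone.

\begin{theorem}\label{thm:log}
Let $\A$ be a possibly randomized $(T,M)$-accurate algorithm with fan-out $K$. If $m>1$, assume that $\A$ is histogram-based. Then
\[
T\ \ge\ \frac{\log\rho}{11+(\log K)/m},\qquad\text{where }\ \rho=\min\Big\{U,\ \frac{d}{m(M+1)}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:log}. The usual argument chains the privacy guarantee along a sequence of neighboring logs, but fan-out gives no bound on likelihood ratios to chain. We instead use one log that has many items at every frequency, and remove a single user.

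\section{Achieving Small Fan-Out}\label{sec:alg}

By Proposition~\ref{prop:sym}, a deterministic histogram-based algorithm must use the names of the items in order to improve on $\sqrt U$. We take the names to be elements of a field.

Let $q$ be a power of two and let $b$ be an integer with $q^b\ge d$. The main case is $q=2$ and $b=\lceil\log d\rceil$. Let $F$ be the field with $q^b$ elements, with a basis $\alpha_1,\dots,\alpha_b$ over $\F_q$. Fix an injective \emph{naming} $\nu:\D\to F$. All of this is public.

For a polynomial $v\in F[X]$ and an item $i$, expand $v=\sum_{j\ge0}c_j(X-\nu(i))^j$. Write down the $b$ coordinates of $c_0$, then those of $c_1$, and so on. We call this sequence of elements of $\F_q$ the \emph{digits of $v$ at $i$}. Each digit is an $\F_q$-linear function of $v$. For $w\in\N^\D$, define the $\F_q$-vector space
\[
V_w=\{v\in F[X]:\ \text{for every $i$, the first $w_i$ digits of $v$ at $i$ are zero}\}.
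\]
Order the $\F_q$-basis of $F[X]$ as $\alpha_1,\dots,\alpha_b,\alpha_1X,\dots,\alpha_bX,\alpha_1X^2,\dots$. The \emph{rank} of a nonzero polynomial is the position of its last nonzero coordinate in this basis.

Let $v_w$ be a nonzero element of $V_w$ of least rank. It is unique up to a scalar in $\F_q$, because two non-proportional elements of equal rank have a nonzero combination of smaller rank. We can thus define a \emph{rounding} $R(w)\in\N^\D$ by
\[
R(w)_i=b\cdot(\text{multiplicity of $\nu(i)$ as a root of $v_w$}).
\]

\medskip
\noindent\textbf{Algorithm ROOTS} for Publishing Frequent Items without Noise\\
\textbf{Input:} A search log, and integers $0\le\tau<\tau'$ such that $b$ divides $\tau'-\tau$.
\begin{enumerate}
\item Compute the histogram $z$.
\item For each item $i$, set $w_i=\min\{(z_i-\tau)_+,\ \tau'-\tau\}$.
\item Compute $v_w$ by Gaussian elimination, and find its roots.
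\item Publish the items $i$ with $R(w)_i\ge\tau'-\tau$.
\end{enumerate}

Step 3 solves at most $mU$ equations in at most $mU+1$ unknowns. In characteristic two, fields can be constructed and polynomials factored in deterministic polynomial time~\cite{Shoup,Berlekamp}. If items are bit strings that serve as their own names, the running time is therefore polynomial in $mU$ and $b\log q$.

The algorithm stores its progress toward publishing an item as an equation, not as a counter. The attacker can still arrange that thousands of items are one equation short of being forced to be roots. But those items are then published in at most three possible batches, because one more equation always has a nonzero solution in any two-dimensional subspace. The next lemma makes this precise.

\begin{lemma}\label{lem:round}
Let $w\in\N^\D$, and let $s(w)$ be the number of its entries that are not divisible by $b$.
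\begin{enumerate}
\item[(a)] $R(w)_i\ge b\lfloor w_i/b\rfloor$ for every $i$, and $|R(w)|\le|w|$.
\item[(b)] $\sum_i(R(w)_i-w_i)_+\le(b-1)\,s(w)$.
\item[(c)] As $a$ ranges over all vectors in $\N^\D$ with $|a|\le m$, the vector $R(w+a)$ takes at most $(q^{m+1}-1)/(q-1)$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first $\lfloor w_i/b\rfloor$ coefficients in the expansion of $v_w$ at $\nu(i)$ vanish, which gives the first claim. The space $V_w$ is defined by $|w|$ homogeneous equations, so it has a nonzero element of rank at most $|w|+1$. Hence $\deg v_w\le|w|/b$. The multiplicities of the roots sum to at most the degree.

(b) Since $|R(w)|\le|w|$, the sum is at most $\sum_i(w_i-R(w)_i)_+$. By (a), the $i$-th term of this last sum is at most $w_i\bmod b$.

(c) Let $W_p$ be the subspace of $V_w$ consisting of zero and the elements of rank at most $p$. Its dimension is zero for $p=0$, grows by at most one at each step, and is unbounded. Choose $p$ with $\dim W_p=m+1$. This choice does not depend on $a$.

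The space $V_{w+a}$ is cut out of $V_w$ by at most $m$ further equations, so it contains a nonzero element of $W_p$. Thus $v_{w+a}$ has rank at most $p$. It also lies in $V_w$, so it lies in $W_p$. Finally, $W_p$ has $(q^{m+1}-1)/(q-1)$ nonzero elements up to scalars.
\end{proof}

\subsection{Fan-Out Analysis}

\begin{theorem}\label{thm:fan}
For every naming and all admissible $\tau,\tau'$, ROOTS has fan-out at most $(q^{m+1}-1)/(q-1)$. In particular, for $q=2$ it leaks less than $m+1$ bits about a user, and for $q=2$ and $m=1$ its fan-out is at most three.
\end{theorem}
\begin{proof}
Fix the other histories, and let $w$ be the result of Step 2 when the victim's history is empty. With history $h$, Step 2 yields $w+a$ for some $0\le a\le\one_h$. Apply Lemma~\ref{lem:round}(c).
\end{proof}

Since the bound holds for every naming, it holds against an attacker who knows the naming or even chooses it.

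\subsection{Utility Analysis}

Call an item \emph{rare} if $z_i\le\tau$, and \emph{borderline} if $\tau<z_i<\tau'$.

\begin{theorem}\label{thm:util}
On every log, ROOTS has the following properties.
\begin{enumerate}
\item[(a)] For every naming, it publishes all items of frequency at least $\tau'$, and at most $mU/(\tau'-\tau)$ items in total.
\item[(b)] For every naming, the number of rare items that it publishes is at most $(b-1)/(\tau'-\tau)$ times the number of borderline items.
\item[(c)] If the naming is a uniformly random injection independent of the log, and $q^b\ge dmU/\beta$, then with probability at least $1-\beta$ it publishes no rare item. The output is then $(\tau+1)$-anonymous.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $z_i\ge\tau'$, then $w_i=\tau'-\tau$ is divisible by $b$, so $R(w)_i\ge\tau'-\tau$. The bound on the size follows from $|R(w)|\le|w|\le mU$.

(b) A rare item has $w_i=0$. If it is published, it contributes at least $\tau'-\tau$ to the sum in Lemma~\ref{lem:round}(b). Only borderline items count toward $s(w)$.

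(c) Condition on the names of the $n$ items that are not rare, where we may assume $n<d$. This determines $v_w$, which has at most $mU$ roots. Each unused element of $F$ names a rare item with probability $(d-n)/(q^b-n)\le d/q^b$. A union bound over the roots finishes the proof.
\end{proof}

For example, take $q=2$, $b=\lceil\log d\rceil$, $\tau=b\lceil1/\eta\rceil$ and $\tau'=2\tau$. Then on every log, the number of rare items published is at most $\eta$ times the number of items of frequency above $\tau$. The random naming in part (c) is a public table with $d$ entries.

\subsection{Achieving $k$-Anonymity on Every Log}

Lemma~\ref{lem:round}(b) shows that $R$ greatly overestimates only a few items. It also shows that the error is controlled by the number of entries not divisible by $b$. This suggests rounding again: we keep the rounded values that are good, and lower the others toward the truth.

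\medskip
\noindent\textbf{Algorithm ITERATED ROOTS}\\
\textbf{Input:} A search log with histogram $z$, and integers $k,r\ge1$.
\begin{enumerate}
\item Set $q=2$, $b=\lceil\log d\rceil$, $N=\min\{d,mU\}$ and $\Delta=b\lceil N^{1/r}\rceil$. Let $w^{(1)}=z$.
\item For $t=1,\dots,r$, set $y^{(t)}=R(w^{(t)})$ and $w^{(t+1)}_i=\min\{y^{(t)}_i,\ z_i+t\Delta\}$ for each $i$.
\item Publish the items with $y^{(r)}_i\ge k+r\Delta$, together with their counts $y^{(r)}_i$.
\end{enumerate}

\begin{theorem}\label{thm:iter}
For every naming, ITERATED ROOTS has fan-out at most $(2^{m+1}-1)^r$, even if all of $y^{(r)}$ is released. On every log and for every item,
\[
z_i-b<y^{(r)}_i\le z_i+r\Delta.
\]
Hence the output of Step 3 is always $k$-anonymous, and it contains every item of frequency at least $k+r\Delta+b=k+O(r(mU)^{1/r}\log d)$.
\end{theorem}
\begin{proof}
Let $x$ be the histogram of the other users and $h$ the victim's history. By Lemma~\ref{lem:round}(c), $y^{(1)}$ takes at most $2^{m+1}-1$ values. Now restrict to the histories that lead to a given value of $y^{(t)}$. For these, $w^{(t+1)}$ equals the fixed vector $(\min\{y^{(t)}_i,x_i+t\Delta\})_i$ plus some $a$ with $0\le a\le\one_h$. So each value of $y^{(t)}$ is followed by at most $2^{m+1}-1$ values of $y^{(t+1)}$. This proves the bound on the fan-out.

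By induction and Lemma~\ref{lem:round}(a), both $w^{(t)}_i$ and $y^{(t)}_i$ are at least $b\lfloor z_i/b\rfloor$. This gives the lower estimate.

For the upper estimate, let $B_t=\{i:y^{(t)}_i>z_i+t\Delta\}$. We have $w^{(t)}_i\le z_i+(t-1)\Delta$, so $y^{(t)}_i-w^{(t)}_i>\Delta$ for $i\in B_t$. Lemma~\ref{lem:round}(b) gives
\[
|B_t|\le\frac{b-1}{\Delta}\,s(w^{(t)}).
\]
For $i\notin B_t$, the entry $w^{(t+1)}_i=y^{(t)}_i$ is divisible by $b$. Thus $s(w^{(t+1)})\le|B_t|$. Since $s(z)\le N$, we obtain $|B_r|\le N((b-1)/\Delta)^r<1$, and $B_r$ is empty.
\end{proof}

Each round takes polynomial time, since $|w^{(t)}|\le mU$ throughout. For $m=1$ and $d\le U^{O(1)}$, every fixed $\gamma>0$ thus admits a deterministic algorithm with constant fan-out, threshold $O(U^\gamma)$ and no spurious items.

\subsection{Separation Result}

\begin{theorem}[Separation Result]\label{thm:sep}
Fix a constant $C$, and let $m=1$, $U\ge3$ and $2U^2\le d\le U^C$. Let $T_K$ be the least $T$ for which some deterministic histogram-based algorithm with fan-out at most $K$ is $(T,U)$-accurate. Then
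\[
T_2>(U/2)^{1/3},\qquad\text{whereas}\qquad T_K=\Theta(\log U)\ \text{ for every fixed }K\ge3.
\]
\end{theorem}
\begin{proof}
Since $d>(U+1)^2$, Theorem~\ref{thm:two}(b) gives the first claim. Theorem~\ref{thm:log} applies with $\rho=U$ and gives $T_K=\Omega(\log U)$. Theorems~\ref{thm:fan} and~\ref{thm:util}(a), with $q=2$, $\tau=0$ and $\tau'=b=\lceil\log d\rceil$, give $T_3\le\lceil\log d\rceil$.
\end{proof}

Table~\ref{tab} collects the bounds in this range of parameters.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
Histogram-based algorithms & Fan-out & Spurious items $M$ & Best threshold\\
\hline
symmetric & any constant $\ge2$ & $0$ or $U$ & $\Theta(\sqrt U)$\\
deterministic & $2$ & $0$ & $\Theta(\sqrt U)$\\
deterministic & $2$ & $U$ & $\Omega(U^{1/3})$\\
deterministic & $3$ & $U$ & $\Theta(\log U)$\\
with public randomness & $3$ for every seed & $0$ & $\Theta(\log U)$\\
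deterministic & $3^r$ & $0$ & $O(rU^{1/r}\log U)$
\end{tabular}
\caption{Thresholds for $(T,M)$-accuracy when $m=1$ and $2U^2\le d\le U^{O(1)}$.}\label{tab}
\end{table}

\section{Comparing Fan-Out with Differential Privacy}\label{sec:comp}

Small fan-out limits how much the attacker learns, but she can choose what to learn. Consider a deterministic $(T,M)$-accurate algorithm with $T\le U$, and an item that it does not publish on the empty log. As users holding this item are added one at a time, the output must change at some step. An attacker who prepares the log just before that step can distinguish a victim who holds the item from one who holds nothing. Differential privacy prevents this, so ROOTS does not replace it.

The two guarantees can be combined, however. If the noise of ZEALOUS is predictable, the algorithm becomes a threshold rule with known thresholds, and the active attack returns. Placing ROOTS after the noise gives a guarantee that survives such a failure.

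\begin{proposition}
Let $\zeta\in\mathbb Z^\D$ be random noise, independent of the log, such that releasing $z+\zeta$ is $(\epsilon,\delta)$-differentially private (indistinguishable, in the terminology of~\cite{Goetz}). Run Steps 2--4 of ROOTS on $z+\zeta$. The result is $(\epsilon,\delta)$-differentially private. Moreover, for every fixed value of $\zeta$, its fan-out is at most $(q^{m+1}-1)/(q-1)$.
\end{proposition}
\begin{proof}
The first claim holds because the output is a function of $z+\zeta$. For fixed $\zeta$, a history $h$ still changes the result of Step 2 by a vector between $0$ and $\one_h$, so Lemma~\ref{lem:round}(c) applies.
\end{proof}

\section{Choosing Parameters}\label{sec:param}

A larger field $\F_q$ lowers the threshold and raises the leakage. For budgets of at least $m+1$ bits and polynomial domains, the resulting trade-off is optimal among histogram-based algorithms.

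\begin{proposition}
Fix a constant $C$. Let $2m^2U^2\le d\le U^C$, $0\le M\le mU$ and $\ell\ge m+1$. Among possibly randomized histogram-based algorithms with fan-out at most $2^\ell$, the least $T$ that admits $(T,M)$-accuracy is
\[
\Theta\Big(1+\frac{m\log U}{\ell}\Big).
\]
ROOTS attains this with a public random naming. For $M=mU$ it does so with any fixed naming.
\end{proposition}
\begin{proof}
Here $\rho=U$, so Theorem~\ref{thm:log} gives $T\ge m\log U/(12\ell)$. For the upper bound, take $\log q=\lfloor(\ell-1)/m\rfloor\ge\ell/(4m)$. The fan-out is then less than $2q^m\le2^\ell$ for every naming, and averaging over namings cannot increase it. Take $\tau=0$ and $\tau'=b=\lceil\log_q(4dmU)\rceil$, and apply Theorem~\ref{thm:util} with $\beta=1/4$.
\end{proof}

As an illustration, G\"otz et al.\ consider $U=10^6$ users and a domain of $5.3\times10^{35}$ query pairs. This gives $b=119$ for $q=2$. With one pair per user, ROOTS retains every pair of frequency at least $119$ and has fan-out at most three. Plain thresholding at $119$ lets an attacker who controls the other accounts distinguish $8{,}474$ guesses.

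\section{Related Work}

The active attack on $k$-anonymous search logs is from~\cite{Goetz}. Backstrom et al.~\cite{Backstrom} studied active attacks on anonymized social networks. Min-entropy leakage goes back to Smith~\cite{Smith}, and its interpretation through guessing arbitrary attributes is developed by Issa et al.~\cite{Issa}. Farokhi~\cite{Farokhi} obtains noiseless privacy by quantizing query answers. Selecting items by quantizing every count in the same way is symmetric, so Proposition~\ref{prop:sym} applies to it.

The closest earlier work concerns labelings of the simplex lattice. Mirzakhani and Vondr\'ak~\cite{MV} found a Sperner labeling with at most four labels on each cell $\{x+e_1,\dots,x+e_n\}$. Papaz and Joji\'c~\cite{PJ} reduced four to two. These labelings select a single coordinate. The underlying rule in~\cite{MV} gives Proposition~\ref{prop:two}, and Theorem~\ref{thm:two}(a) shows that this is optimal up to a factor of about two in its class. Theorems~\ref{thm:fan}--\ref{thm:iter} go below the $\sqrt U$ threshold by leaving that class.

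Secluded partitions~\cite{Rounding} round $\mathbb R^d$ with error $O(d)$ so that each unit $\ell_\infty$-ball has at most $d+1$ images, and $d+1$ is necessary. Such partitions have been used to reduce the randomness of differentially private algorithms~\cite{CSV,GKKM}. We need stability only under the addition of one history, which is why a constant number of images is possible.

Representing a set by the roots of a polynomial is standard in set reconciliation~\cite{MTZ}. Interpolating a polynomial with prescribed multiplicities by counting dimensions is standard in list decoding~\cite{GS}. We borrow both ideas. To our knowledge, their use to bound the influence of one user is new. Appendix~\ref{app:rainbow} follows the usual door-counting proof of Sperner's lemma, and the edge colorings that appear there are Gallai colorings~\cite{Gallai}.

\section{Beyond Search Logs}

Nothing in our algorithms is specific to queries. With $N=d$ and $m=1$, the proof of Theorem~\ref{thm:iter} gives a deterministic rounding of $\N^d$ with $\ell_\infty$-error $O(rd^{1/r}\log d)$, under which the points $x,x+e_1,\dots,x+e_d$ always have at most $3^r$ images. It applies to any tally that must be exactly reproducible, such as audited counts of votes or purchases. If a user takes part in several releases, the fan-outs multiply.

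\section{Conclusions}

Fake accounts can extract a user's query from symmetric algorithms with small thresholds, but this is not a consequence of determinism alone. For one item per user and a polynomial domain, a deterministic algorithm can retain all items of logarithmic frequency while leaking at most $\log3$ bits about any user, at the price of some spurious items.

We have not determined the best threshold for deterministic algorithms with constant fan-out at least three that never publish a spurious item. In the setting of Table~\ref{tab}, for fan-out $3^r$ with $r$ fixed, it lies between $\Omega(\log U)$ and $O(U^{1/r}\log U)$. We also do not know whether Theorem~\ref{thm:two} extends to algorithms that use the identities of users.

\begin{thebibliography}{99}
\bibitem{Adar} E.~Adar. User 4xxxxx9: Anonymizing query logs. In \emph{WWW Workshop on Query Log Analysis}, 2007.
\bibitem{Alvim} M.~S. Alvim, M.~E. Andr\'es, K.~Chatzikokolakis, P.~Degano, and C.~Palamidessi. Differential privacy: On the trade-off between utility and information leakage. arXiv:1103.5188, 2011.
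\bibitem{Backstrom} L.~Backstrom, C.~Dwork, and J.~Kleinberg. Wherefore art thou R3579X? Anonymized social networks, hidden patterns, and structural steganography. In \emph{WWW}, 2007.
\bibitem{Berlekamp} E.~R. Berlekamp. Factoring polynomials over large finite fields. \emph{Mathematics of Computation}, 24, 1970.
\bibitem{CSV} C.~L. Canonne, F.~E. Su, and S.~P. Vadhan. The randomness complexity of differential privacy. In \emph{ITCS}, 2025.
\bibitem{Farokhi} F.~Farokhi. Noiseless privacy: Definition, guarantees, and applications. \emph{IEEE Transactions on Big Data}, 2023.
\bibitem{Gallai} T.~Gallai. Transitiv orientierbare Graphen. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18, 1967.
\bibitem{GKKM} S.~Ghentiyala, P.~Kamath, R.~Kumar, and P.~Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880, 2026.
\bibitem{Goetz} M.~G\"otz, A.~Machanavajjhala, G.~Wang, X.~Xiao, and J.~Gehrke. Publishing search logs -- a comparative study of privacy guarantees. arXiv:0904.0682, 2009.
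\bibitem{GS} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Transactions on Information Theory}, 45, 1999.
\bibitem{Issa} I.~Issa, A.~B. Wagner, and S.~Kamath. An operational approach to information leakage. \emph{IEEE Transactions on Information Theory}, 66, 2020.
\bibitem{Korolova} A.~Korolova, K.~Kenthapadi, N.~Mishra, and A.~Ntoulas. Releasing search queries and clicks privately. In \emph{WWW}, 2009.
\bibitem{MTZ} Y.~Minsky, A.~Trachtenberg, and R.~Zippel. Set reconciliation with nearly optimal communication complexity. \emph{IEEE Transactions on Information Theory}, 49, 2003.
\bibitem{MV} M.~Mirzakhani and J.~Vondr\'ak. Sperner's colorings and optimal partitioning of the simplex. arXiv:1611.08339, 2016.
\bibitem{PJ} O.~Papaz and D.~Joji\'c. On a question of Mirzakhani and Vondr\'ak concerning Sperner labelings of the simplex-lattice hypergraph. arXiv:2511.03036, 2025.
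\bibitem{Shoup} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Mathematics of Computation}, 54, 1990.
\bibitem{Smith} G.~Smith. On the foundations of quantitative information flow. In \emph{FoSSaCS}, 2009.
\bibitem{Rounding} J.~Vander Woude, P.~Dixon, A.~Pavan, J.~Radcliffe, and N.~V. Vinodchandran. Geometry of rounding. arXiv:2211.02694, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:rainbow}}\label{app:rainbow}

Call $w$ \emph{rainbow} if it satisfies the conclusion of the lemma. We prove by induction on $n$ that the number of rainbow points is odd. For $n=1$ there is exactly one.

Let $n\ge2$. A \emph{door} is a pair $(w,s)$ with $w\in\N^n$, $|w|=U+1$ and $1\le s\le n$, such that $w_j\ge1$ for all $j\ne s$ and the labels $L(w-e_j)$, $j\ne s$, are exactly $1,\dots,n-1$. We count doors in two ways.

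First we group doors by $w$. If $w_s=0$, the label $s$ cannot occur on the points $w-e_j$, so $s=n$. These doors are the rainbow points of the restriction of $L$ to $y_n=0$, and their number is odd by induction. In the remaining doors all entries of $w$ are positive. Such a $w$ belongs to one door if it is rainbow, to two if its $n$ labels form the set $\{1,\dots,n-1\}$, and to none otherwise. So the number of doors is congruent modulo two to one plus the number of rainbow points.

Next we group doors by $p=w+e_s$, a point with positive entries and $|p|=U+2$. Color each edge $jk$ of the complete graph on $\{1,\dots,n\}$ by $c(jk)=L(p-e_j-e_k)$. The three points that color a triangle $jkl$ lie in the cell of $p-e_j-e_k-e_l$, so no triangle has three colors. The doors belonging to $p$ correspond to the vertices whose $n-1$ edges have the colors $1,\dots,n-1$.

Suppose that $s$ is such a vertex, and write $c_j=c(sj)$. For distinct $j,k\ne s$, the triangle $sjk$ forces $c(jk)\in\{c_j,c_k\}$. Direct this edge from $j$ to $k$ if $c(jk)=c_j$. A directed triangle would have three colors, so the resulting tournament is transitive and has a unique sink $t$. We have $c(jt)=c_j$ for all $j\ne s,t$, and $c(st)=c_t$, so $t$ also gives a door. No other vertex $j$ does, because $c(jt)=c(js)$.

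Thus each $p$ has zero or two doors. The number of doors is even, and the number of rainbow points is odd. \qed

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}

If $m=1$, we first permute the users uniformly at random before running $\A$. Logs with the same histogram are then treated alike, so the algorithm becomes histogram-based. Accuracy is preserved. The fan-out does not increase, since a maximum of averages is at most the average of the maxima. In all cases we may therefore write $P(O\mid z)$ for the output probabilities.

A vector with entries at most $U'$ and sum at most $mU'$ is the histogram of $U'$ histories: list the copies item by item and deal them cyclically to the users. Put
\[
\lambda=\tfrac12(4K)^{-1/m},\qquad n=\lfloor\rho/(8T)\rfloor .
\]
It suffices to prove that
\begin{equation}\label{eq:goal}
n<8(T+1)\lambda^{-T}.
\end{equation}
Indeed, since $\lambda^{-1}\le8K^{1/m}$, this gives $\rho<8T(n+1)\le128\,T(T+1)\lambda^{-T}\le(2^{11}K^{1/m})^T$.

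Suppose that \eqref{eq:goal} fails. Then $n\ge1$ and $T\le U-1$. Choose a uniformly random set $G$ of $mn$ items. Give its items independent frequencies, uniform in $\{0,\dots,T\}$, and give all other items frequency zero. Since $nT\le U$, the result $z$ is a histogram. Let $O$ be the output on $z$. For a nonnegative vector $y$, define
\[
\Phi_O(y)=\sum_{i\in O\cap G}\lambda^{y_i},\qquad
\Psi_O(y)=\sum_{h\subseteq O\cap G,\ |h|=m}\lambda^{y(h)},\qquad\text{where } y(h)=\sum_{i\in h}y_i .
\]
Let $E$ be the event that $\Phi_O(z)\ge4m$ and that $z_i\ge1$ for all $i\in O\cap G$. We derive contradictory bounds on its probability.

\medskip
\noindent\textbf{Accuracy gives $\Pr[E]\ge3/8$.}
The number of items of frequency $T$ is binomial with mean $\mu=mn/(T+1)\ge8m\lambda^{-T}\ge16$. By Chebyshev's inequality, it is less than $\mu/2$ with probability at most $1/4$. If it is at least $\mu/2$ and the output is accurate, then $\Phi_O(z)\ge\lambda^T\mu/2\ge4m$.

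Given $z$ and $O$, the items of $G$ with frequency zero form a uniformly random subset, of the appropriate size, of all items with frequency zero. So each spurious item lies in $G$ with probability at most $mn/d$. The probability that the output is accurate and has a spurious item in $G$ is therefore at most $Mmn/d\le1/8$. Altogether, $\Pr[E]\ge3/4-1/4-1/8=3/8$.

\medskip
\noindent\textbf{Fan-out gives $\Pr[E]\le1/4$.}
Fix $G$. Every term $\lambda^{y_i}$ is at most one, so choosing the elements of $h$ one at a time shows that
\[
(\Phi_O(y)-m)_+^m\le m!\,\Psi_O(y)\le\Phi_O(y)^m .
\]
Let $(z,O)\in E$, and let $h$ be an $m$-element subset of $O\cap G$. Then $x=z-\one_h$ lies in $\{0,\dots,T\}^G$, and
\[
\Phi_O(x)\le\Phi_O(z)+m\le2(\Phi_O(z)-m).
\]
Hence $\Psi_O(x)\le2^m\Psi_O(z)$. Since $z(h)=x(h)+m$,
\[
\frac{\lambda^{z(h)}}{\Psi_O(z)}\le(2\lambda)^m\,\frac{\lambda^{x(h)}}{\Psi_O(x)} .
\]
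The left side sums to one over $h$. Multiply by $(T+1)^{-mn}P(O\mid z)$, sum over $h$ and $(z,O)\in E$, and index the terms by $x$ instead of $z$. This gives
\[
\Pr[E\mid G]\le\frac{(2\lambda)^m}{(T+1)^{mn}}\sum_x\sum_O\ \sum_{h\subseteq O\cap G,\ |h|=m}P(O\mid x+\one_h)\,\frac{\lambda^{x(h)}}{\Psi_O(x)},
\]
where $x$ ranges over the points of $\{0,\dots,T\}^G$ with $|x|\le m(U-1)$. Each such $x$ is the histogram of $U-1$ users.

The innermost sum is empty or a weighted average, so it is at most $\max_hP(O\mid x+\one_h)$. By the definition of fan-out, the sum over $O$ is then at most $K$. There are at most $(T+1)^{mn}$ points $x$. Hence $\Pr[E\mid G]\le K(2\lambda)^m=1/4$, which is the desired contradiction. \qed

\end{document}
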